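# Dependence of the minimum subspace approximation property on the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family $C$ of closed subspaces has the minimum subspace approximation property $p$-MSAP if every finite data set has a best fitting subspace in $C$ for the $\ell^p$ error. This property governs the existence of optimal union of subspaces models. We ask how it depends on $p$, and we determine all the sets of exponents for which it can hold in a separable Hilbert space. For $2\le p\le\infty$ the properties are nested. Below $2$ they are unrelated: in infinite dimensions, every Borel subset of $(0,2)$ occurs, even for subspaces of dimension at most four. The nesting extends to Banach spaces that are uniformly convex of power type $r$, with threshold $r$, and this threshold is sharp. Families of lines and families of hyperplanes satisfy additional implications, which run in opposite directions.

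*Keywords:* Subspace segmentation, Non-linear approximation, Existence of minimizers, Uniform convexity

## 1. Introduction

Unions of subspaces serve as models in clustering, motion segmentation and sampling [1–3]. A model is selected from an admissible family $C$ of subspaces by minimizing the sum of the $p$th powers of the distances to the data. The exponent reflects the noise: $p=2$ suits Gaussian errors, while $p\le1$ resists outliers [1,4,5].

A minimizer need not exist. Aldroubi and Sekmen [1] defined $p$-MSAP for all $0<p\le\infty$ and showed that it guarantees existence for any number of subspaces. The existence theory, however, has concentrated on $p=2$. For this exponent, Aldroubi and Tessera [6] characterized the property in Hilbert spaces, and it has been verified for several families of invariant subspaces [6–9]. The characterization uses the fact that the squared error is linear in the orthogonal projector, which is not true for other exponents. This suggests the following question.

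*If every data set has a best fitting subspace in $C$ for one exponent, for which other exponents must the same be true?*

We have not found this question in the literature. The closest result that we know concerns the fitting of points instead of subspaces. Veselý [10] proved that if finite subsets of a Banach space always have weighted Chebyshev centers, then they have centers for every continuous, monotone, coercive function of the distances. For subspaces the answer is different.

### 1.1. Paper contributions

- We characterize the sets $\{p: C\text{ has }p\text{-MSAP}\}$ in a separable Hilbert space (Theorem 2.3). In particular, least squares fits may always exist while least absolute deviation fits do not, and conversely.
- In a space that is uniformly convex of power type $r$, we prove that $q$-MSAP implies $p$-MSAP for $r\le p<q$ (Theorem 3.4). Example 3.5 shows that $r$ cannot be lowered.
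- For lines in any Banach space, the property passes to all smaller exponents (Theorem 3.6). For hyperplanes, it passes from a finite exponent to all larger finite ones, and $1$-MSAP is equivalent to $\infty$-MSAP (Theorem 3.7).
- The families that realize a prescribed set of exponents are constructed in Section 4. A single family works for every number of subspaces in the model.

## 2. Exponent sets of the non-linear approximation problem

All spaces are real and all families are non-empty. For data $\mathbf W=(w_1,\dots,w_N)$ in a Banach space $\mathscr B$ and a closed subspace $S$, let
$$e_p(\mathbf W,S)=\sum_{w\in\mathbf W}d^p(w,S)\quad(0<p<\infty),\qquad e_\infty(\mathbf W,S)=\max_{w\in\mathbf W}d(w,S).$$
We allow repeated data points. This changes nothing, since the points on one line through the origin can be merged into a single point with the same error.

**Problem 1** ([1]). Given a family $C$ of closed subspaces, data $\mathbf W$, an exponent $p$ and an integer $M\ge1$, find $S_1,\dots,S_M\in C$ that minimize
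$$\sum_{w\in\mathbf W}\ \min_{1\le j\le M}d^p(w,S_j).$$
For $p=\infty$, the quantity to minimize is $\max_w\min_j d(w,S_j)$.

**Definition 2.1.** The family $C$ has *$p$-MSAP* if $e_p(\mathbf W,\cdot)$ attains its infimum on $C$ for every $\mathbf W$. The *exponent set* of $C$ is
$$\mathscr E(C)=\{p\in(0,\infty]: C\text{ has }p\text{-MSAP}\}.$$

By [1, Theorem 2.1], Problem 1 has a solution for all $M$ and $\mathbf W$ when $p\in\mathscr E(C)$. The families in [1] contain $\{0\}$, but adjoining this subspace does not affect $\mathscr E(C)$.

An exact description of the exponent sets requires a standard class of sets [11, Sections 14 and 37]. A subset of a Polish space $X$ is *analytic* if it is the projection of a closed subset of $X\times\Omega$ for some Polish space $\Omega$. One may always take $\Omega=\mathbb N^{\mathbb N}$.

**Definition 2.2.** A set $\mathscr P\subset(0,\infty]$ is of class $\mathbf\Pi^1_2$ if there are a Polish space $\Omega$ and an analytic set $A\subset(0,\infty]\times\Omega$ such that
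$$\mathscr P=\{p:(p,x)\in A\text{ for all }x\in\Omega\}.\tag{1}$$

By the Borel isomorphism theorem, one may take $\Omega=[0,1]$ in (1). The class contains all Borel sets, all analytic sets and all complements of analytic sets.

**Theorem 2.3.** *Let $\mathscr H$ be a separable infinite dimensional Hilbert space and let $\mathscr P\subset(0,\infty]$. The following are equivalent.*

1. *$\mathscr P=\mathscr E(C)$ for a family $C$ of closed subspaces of $\mathscr H$.*
2. *$\mathscr P=\mathscr E(C)$ for a family $C$ of subspaces of $\mathscr H$ of dimension at most four.*
3. *$\mathscr P$ is of class $\mathbf\Pi^1_2$, and $[2,q]\subset\mathscr P$ whenever $q\in\mathscr P$ and $q\ge2$.*

*Moreover, the family in 2 can be chosen so that, for each fixed $M\ge1$, Problem 1 has a solution for all data if and only if $p\in\mathscr P$.*

The proof is given in Section 4. Examples of exponent sets are $\{1\}$, $\{2\}$, $(0,\infty]\setminus\{1\}$, and the set of rational numbers in $(0,2)$. Taking $\mathscr P=\{q\}$ for $q<2$ and $\mathscr P=[2,q]$ for $q\ge2$ answers the question of the introduction.

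**Corollary 2.4.** *Let $p\ne q$. Then $q$-MSAP implies $p$-MSAP for all families in $\mathscr H$ if and only if $2\le p<q$.*

## 3. Relations between exponents

### 3.1. Finite dimensional case

Whether the infimum of the error is zero does not depend on $p$. This gives the following lemma.

**Lemma 3.1.** *Assume that $\mathscr E(C)\neq\emptyset$. If $S_n\in C$ and $d(w,S_n)\to0$ for all $w\in\mathbf W$, then some member of $C$ contains $\mathbf W$.*

The next proposition is in essence the argument used for $p=2$ in [6].

**Proposition 3.2.** *If $\dim\mathscr B<\infty$, then $\mathscr E(C)$ is empty or equal to $(0,\infty]$.*

**Proof.** Assume that $\mathscr E(C)\ne\emptyset$. Let $S_n$ be a minimizing sequence for $e_p(\mathbf W,\cdot)$, and let $x_{i,n}\in S_n$ be nearest to $w_i$. Along a subsequence, $x_{i,n}\to x_i$ for each $i$. By Lemma 3.1, some $S\in C$ contains all the $x_i$. This $S$ is a minimizer. □

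### 3.2. Uniformly convex case

Exchanging one exponent for another by reweighting the data is a classical device, used in the algorithms of Lawson and Weiszfeld [12,13]. It requires the residuals to be non-zero.

**Lemma 3.3.** *Let $0<p<q\le\infty$ and assume that $C$ has $q$-MSAP. If $S_n\in C$ and $d(w_i,S_n)\to\delta_i>0$ for all $i$, then $e_p(\mathbf W,S)\le\sum_i\delta_i^p$ for some $S\in C$.*

**Proof.** Put $\pi_i=\delta_i^p/\sum_j\delta_j^p$ and $w_i'=\pi_i^{1/q}w_i/\delta_i$, where $1/\infty=0$. Then $e_q(\mathbf W',S_n)\to1$, so $e_q(\mathbf W',S)\le1$ for some $S\in C$. Thus the power mean of order $q$ of the numbers $d(w_i,S)/\delta_i$, with weights $\pi_i$, is at most $1$. The mean of order $p$ is then also at most $1$. □

A space $\mathscr B$ is *uniformly convex of power type $r$*, $2\le r<\infty$, if there is $c>0$ such that
$$\tfrac12\big(\|x+y\|^r+\|x-y\|^r\big)\ge\|x\|^r+c\|y\|^r\qquad(x,y\in\mathscr B).\tag{2}$$
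Hilbert spaces satisfy (2) with $r=2$. For $1<t<\infty$, the space $L^t$ satisfies it with $r=\max(t,2)$ [14]. This inequality allows us to remove zero residuals.

**Theorem 3.4.** *Assume that $\mathscr B$ satisfies (2) and that $r\le p<q\le\infty$. Then $q$-MSAP implies $p$-MSAP.*

**Proof.** Let $S$ be a closed subspace and $s_\pm\in S$. Apply (2) to $x-(s_++s_-)/2$ and $y-(s_+-s_-)/2$, and take the infimum over $s_\pm$. This shows that (2) also holds for the seminorm $d(\cdot,S)$. For $x,z\in\mathscr B$, put $x_\pm=2^{-1/p}(x\pm c^{-1/r}z)$. Since $p\ge r$,
$$d^p(x_+,S)+d^p(x_-,S)\ge\big(d^r(x,S)+d^r(z,S)\big)^{p/r}\ge d^p(x,S)+d^p(z,S).\tag{3}$$

Let $\mu=\inf_Ce_p(\mathbf W,\cdot)$. Choose a minimizing sequence $S_n$ along which the limits $\delta(w)=\lim d(w,S_n)$, $w\in\mathbf W$, exist. If all of them vanish, Lemma 3.1 provides a minimizer.

Otherwise, suppose that $x,z\in\mathbf W$ satisfy $\delta(x)>0=\delta(z)$, and replace these two points by $x_+$ and $x_-$. By (3), the error of no subspace decreases. Both new points have the positive limiting distance $2^{-1/p}\delta(x)$, so the error of $S_n$ still tends to $\mu$. After finitely many replacements we reach data $\mathbf W'$ whose limiting distances are all positive. Lemma 3.3 gives $S\in C$ with $e_p(\mathbf W,S)\le e_p(\mathbf W',S)\le\mu$. □

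Note that the proof uses $q$-MSAP only for data in $\operatorname{span}\mathbf W$.

The next example shows that the threshold $r$ is sharp. It also contains one of the mechanisms of Section 4.

**Example 3.5.** *For $2\le r<\infty$ and $0<a<r$, there is a family in $\ell^r$ with exponent set $(a,\infty]$.*

Denote the coordinates of $w$ by $w(0),w(1),\dots$. For $n\ge2$, put $s=1/n$ and $t=\frac12(1-s^a/2)^{1/a}$. Reserve for each $n$ a set of $2^n$ pairs $(k,l)$ of indices larger than $1$, with no index used twice. For each pair define
$$\phi(w)=s\,w(0)+s'w(k),\qquad\psi(w)=t\,w(1)+t'w(l),$$
where $s',t'>0$ are chosen so that both functionals have norm one. The subspace $S=\ker\phi\cap\ker\psi$ satisfies $d^r(w,S)=|\phi(w)|^r+|\psi(w)|^r$. In particular, $d(w,S)\to|w(1)|/2$ as $n\to\infty$. Let $C$ consist of these subspaces and the hyperplane $S_0=\{w(1)=0\}$.

Let $p\le a$ and take the data $(1,0,0,\dots)$ and $(0,2,0,\dots)$. The errors are $s^p+(1-s^a/2)^{p/a}$ and $2^p$. All of them exceed their infimum $1$.

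Let $p>a$. If $\mathbf W\subset S_0$, then $S_0$ is a minimizer. Otherwise, choose for each $n$ a pair with $w(k),w(l)=O(2^{-n/r})$ for all $w\in\mathbf W$. The data points in $S_0$ are at distance $O(s)$ from the corresponding subspace. Since $a<r$, the others are at distance at most $|w(1)|/2-cs^a$ for some $c>0$ and all large $n$. Hence some member has an error strictly below the limit of the errors. Only finitely many members can do better than this one, so the infimum is attained.

### 3.3. Lines and hyperplanes

Theorem 2.3 cannot hold with lines or hyperplanes in place of four dimensional subspaces, as the next two results show.

**Theorem 3.6.** *Let $C$ be a family of lines in a Banach space.*

1. *If $0<p<q\le\infty$, then $q$-MSAP implies $p$-MSAP.*
2. *In a Hilbert space, for each $p\le2$, the family has $p$-MSAP if and only if every single point has a nearest line in $C$.*

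**Proof.** Discard the data points equal to zero. Take a minimizing sequence $\mathbb Ru_n$ for $e_p(\mathbf W,\cdot)$ with $\|u_n\|=1$ and $d(w_i,\mathbb Ru_n)\to\delta_i$. If some $\delta_i=0$, then $u_n\to w_i/\|w_i\|$ after changes of sign. In both parts $w_i$ has a nearest line, so $\mathbb Rw_i\in C$, and this line is a minimizer. We may therefore assume that all $\delta_i>0$. Part 1 now follows from Lemma 3.3.

In part 2 only sufficiency needs proof. Assume that $u_n\to v$ weakly. The function
$$\Phi(u)=\sum_i\big(\|w_i\|^2-\langle w_i,u\rangle^2\big)^{p/2}$$
is concave on the unit ball and differentiable at $v$, and $\Phi(v)$ is the infimum of the error. Let $\mathbb Ru\in C$ be nearest to $x=-\nabla\Phi(v)$, with $\|u\|=1$ and $\langle x,u\rangle\ge0$. Then $\langle x,u\rangle\ge\lim\langle x,u_n\rangle=\langle x,v\rangle$. Hence $\Phi(u)\le\Phi(v)-\langle x,u-v\rangle\le\Phi(v)$. □

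For hyperplanes, the relevant quantity is the smoothness of $\ell^p$. Put $\rho(p)=\min(p,2)$ for $p<\infty$, and $\rho(\infty)=1$.

**Theorem 3.7.** *Let $C$ be a family of closed hyperplanes in a Banach space. If $\rho(p)\le\rho(q)$, then $p$-MSAP implies $q$-MSAP.*

**Proof.** If $\|f\|=1$, then $d(w,\ker f)=|f(w)|$. Let $G=\operatorname{span}\mathbf W$. For $f\in G^*$, let $\|f\|_{\mathbf W,q}$ be the $\ell^q$ (quasi-)norm of $(f(w))_{w\in\mathbf W}$. Take a minimizing sequence $\ker f_n$ for $e_q(\mathbf W,\cdot)$ with $\|f_n\|=1$ and $f_n|_G\to g$. If $g=0$, use Lemma 3.1. Otherwise rescale the data so that $\|g\|_{\mathbf W,q}=1$.

Choose $u\in G$ with $g(u)=1$. When $1<q<\infty$, take $u=\sum_w\operatorname{sgn}(g(w))|g(w)|^{q-1}w$. Let $y_1,\dots,y_m$, $m\ge1$, span $\ker g$. Every $f\in G^*$ can be written as $f(u)g+h$ with $h(u)=0$, and $|h|=\max_i|h(y_i)|$ is a norm on the space of such $h$. For $|h|\le1$,
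$$\|g+h\|_{\mathbf W,q}\le1+O\big(|h|^{\rho(q)}\big).$$
For $q\le1$ and $q=\infty$ this follows from subadditivity. For the other $q$ it follows from Taylor's formula, whose linear term is $qh(u)=0$. Let $\rho=\rho(p)$. By homogeneity, treating $|h|\le|f(u)|$ and $|h|>|f(u)|$ separately, there is a constant $\kappa$ with
$$\|f\|_{\mathbf W,q}^{\rho}\le|f(u)|^\rho+\kappa|h|^\rho\qquad(f\in G^*).$$

If $p\le2$, let $\mathbf W'=(u,\lambda y_1,\dots,\lambda y_m)$. If $2<p\le\infty$, let $\mathbf W'$ consist of the $2m$ points $(2m)^{-1/p}(u\pm\lambda y_i)$. In every case
$$\|g\|_{\mathbf W',p}=1,\qquad\|f\|^\rho_{\mathbf W',p}\ge|f(u)|^\rho+\lambda^\rho|h|^\rho/m,$$
where for $2<p<\infty$ we compare with the quadratic mean. Take $\lambda^\rho\ge m\kappa$. If $\ker f\in C$, $\|f\|=1$, minimizes $e_p(\mathbf W',\cdot)$, then
$$\|f\|_{\mathbf W,q}\le\|f\|_{\mathbf W',p}\le\|g\|_{\mathbf W',p}=1.$$
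Thus $\ker f$ also minimizes $e_q(\mathbf W,\cdot)$. □

## 4. Families with a prescribed exponent set

### 4.1. Building blocks

From now on, $\mathscr H$ is a separable infinite dimensional Hilbert space and $P_S$ is the orthogonal projector onto $S$. We use pairs $(X,A)$ of two types:

- **Type I.** $X=[\alpha,\beta]\times[0,1]$ with $0<\alpha<\beta<2$, and $A\subset X$ is analytic.
- **Type II.** $X=\{(a,0)\}$ with $2\le a\le\infty$, and $A=\emptyset$.

The main step of the construction is the following proposition, which is proved in Section 4.3.

**Proposition 4.1.** *Let $(X,A)$ be such a pair, let $K\subset\mathscr H$ be a closed infinite dimensional subspace, and let $\varepsilon>0$. There is a family $C$ of subspaces of $\mathscr H$ of dimension at most four with the following properties.*

1. *$\|P_Sw\|\le\|P_Kw\|+\varepsilon\|w\|$ for all $S\in C$ and $w\in\mathscr H$.*
2. *If $b$ is the first coordinate of a point of $X\setminus A$, there are non-zero data $\mathbf W\subset K$ such that $\inf_Ce_b(\mathbf W,\cdot)$ is not attained and is at most $e_b(\mathbf W/\sqrt2,\{0\})$.*
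3. *For Type I, $C$ has $p$-MSAP for every $p\in(0,\infty]$ that is not such a first coordinate. For Type II, $C$ has $p$-MSAP for every $p<a$.*

### 4.2. Proof of Theorem 2.3

The implication $2\Rightarrow1$ is trivial.

**$1\Rightarrow3$.** The condition on intervals is Theorem 3.4. For the other condition we may assume that $\mathscr E(C)\ne\emptyset$. Let $D_N\subset\mathscr H^N$ be the set of $N$-tuples contained in some member of $C$. It is closed by Lemma 3.1. Choose a dense sequence $(\mathbf X_k)$ in $D_N$. Let $|\mathbf X|_p$ be the $\ell^p$ (quasi-)norm of $(\|x_1\|,\dots,\|x_N\|)$, which is continuous in $(p,\mathbf X)\in(0,\infty]\times\mathscr H^N$.

Nearest points in closed subspaces exist. Therefore $e_p(\mathbf W,\cdot)$ has a minimizer in $C$ if and only if there is $\mathbf X\in D_N$ with
$$|\mathbf W-\mathbf X|_p\le|\mathbf W-\mathbf X_k|_p\quad\text{for all }k.$$
This is a closed condition on $(p,\mathbf W,\mathbf X)$. Hence the pairs $(p,\mathbf W)$ that admit a minimizer form an analytic set, and (1) holds with $\Omega=\bigsqcup_N\mathscr H^N$.

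**$3\Rightarrow2$.** Write $\mathscr P$ as in (1) with $\Omega=[0,1]$. Take the Type I pairs $(X_j,A\cap X_j)$, where $X_j=[1/j,2-1/j]\times[0,1]$ and $j\ge2$. The set $[2,\infty]\setminus\mathscr P$ is a countable, possibly empty, union of intervals $[a_j,\infty]$. Take a Type II pair for each $a_j$.

Let $K_1,K_2,\dots$ be mutually orthogonal closed infinite dimensional subspaces, and number the chosen pairs by the odd positive integers. For odd $m$, let $C_m$ be given by Proposition 4.1 with $K=K_m$ and $\varepsilon=2^{-m}$. For even $m$, let $C_m$ consist of a single line in $K_m$. Put $C=\bigcup_mC_m$.

Let $p\in\mathscr P$. Every $C_m$ has $p$-MSAP, so $\mu_m=\min_{C_m}e_p(\mathbf W,\cdot)$ exists for any $\mathbf W$. We have $\mu_m\le e_p(\mathbf W,\{0\})$, and $\mu_m\to e_p(\mathbf W,\{0\})$ by property 1. Such a sequence attains its infimum. Thus $p\in\mathscr E(C)$.

Let $p\notin\mathscr P$. Property 1 gives
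$$d(w,S)\ge\tfrac{\sqrt3}{2}\|w\|\qquad(w\in K_m,\ S\in C_{m'},\ m'\ne m).\tag{4}$$
If $p<2$ or $p=a_j$, property 2 provides an odd $m$ and data in $K_m$ with no minimizer in $C_m$. Since $\sqrt3/2>1/\sqrt2$, it follows from (4) that all other members of $C$ have errors above the infimum over $C_m$. So there is no minimizer in $C$. If $p>a_j$, Theorem 3.4 and the note after it give data in the same $K_m$ with no minimizer for $p$. Hence $\mathscr E(C)=\mathscr P$.

**The last assertion.** For $p\in\mathscr P$ use [1, Theorem 2.1]. For $p\notin\mathscr P$, take the data $\mathbf W\subset K_m$ just found, and add a point of norm $\lambda$ on each of $M-1$ of the lines with even index. By (4), for large $\lambda$, any model that omits one of these lines has error larger than $e_p(\mathbf W,\{0\})$. A model that consists of these lines and one more member $S$ has error exactly $e_p(\mathbf W,S)$, since the lines are orthogonal to $\mathbf W$. Thus Problem 1 has no solution. □

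### 4.3. Proof of Proposition 4.1

For each $(a,x)\in X$, the family will accumulate weakly at an operator that is not a projector and that is optimal for a certain data set at the exponent $a$. For $p\ne a$, we need this limit never to beat all the members. When $p>a$, we use members that give up an exact fit in one direction, as in Example 3.5. When $p<a$, we use four members that are better than the limit on average.

For a contraction $V:\mathbb R^4\to\mathscr H$, put
$$d^2(w,V)=\|w\|^2-\|V^*w\|^2,$$
and define $e_p(\mathbf W,V)$ accordingly. If $V$ is a partial isometry, then $d(w,V)$ is the distance to its range.

We pass from contractions to subspaces by dilation, as in [6, Section 3]. If $F:\mathbb R^4\to\mathscr H$ is an isometry with $F^*V=0$, then $J=V+F(I-V^*V)^{1/2}$ is an isometry. Denote its range by $S(V,F)$. Since $\|J^*w-V^*w\|\le\|F^*w\|$,
$$\big|d^2(w,S(V,F))-d^2(w,V)\big|\le2\|w\|\,\|F^*w\|.\tag{5}$$

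**Step 1. The limit operators.** We encode $A$ by sequences of integers. This is a standard device [11]; for analytic sets in problems of attainment, see also [15].

Let $\Gamma$ be the set of all finite or infinite sequences of positive integers. Identify a sequence with the indicator function of its set of finite initial segments. With pointwise convergence, $\Gamma$ is compact and metrizable, and $\mathbb N^{\mathbb N}\subset\Gamma$ carries its usual topology. Choose a closed set $A'\subset X\times\mathbb N^{\mathbb N}$ that projects onto $A$, and put
$$Y=\overline{A'}\cup(X\times\{\emptyset\})\subset X\times\Gamma.$$
Then $Y$ is compact. A point $(\xi,\sigma)\in Y$ with $\sigma$ infinite belongs to $A'$.

Decompose $K=L\oplus Z\oplus G_1\oplus G_2\oplus R$ orthogonally. Here $L=\mathbb R^2$ has orthonormal basis $u_1,u_2$, the space $Z$ is $\mathbb R^3$, and $R$ is infinite dimensional. Each $G_i$ has an orthonormal basis $(f_{i,\tau})$ indexed by the non-empty finite sequences $\tau$.

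For Type I and $\xi=(a,x)$, let $z_\xi\in Z$ be the unit vector in the direction of $(1,a,x)$. Computing a cross product gives
$$d(z_\eta,\mathbb Rz_\xi)\ge|\xi-\eta|/6.\tag{6}$$
For Type II, let $z_\xi$ be any unit vector in $Z$.

For $\sigma\in\Gamma$, let $U_\sigma:\mathbb R^2\to K$ have the columns
$$\frac1{\sqrt2}\Big(u_i+\sum_\tau2^{-|\tau|/2}f_{i,\tau}\Big),\qquad i=1,2,$$
where $\tau$ runs over the non-empty finite initial segments of $\sigma$, and $|\tau|$ is the length of $\tau$. Then $\|U_\sigma\|<1$ for finite $\sigma$, and $U_\sigma$ is an isometry for infinite $\sigma$. For every $\sigma$,
$$U_\sigma^*w=P_Lw/\sqrt2\qquad(w\in L\oplus Z).\tag{7}$$
Put $V_{\xi,\sigma}=[\,z_\xi\quad U_\sigma\quad0\,]$. The columns are bounded and their coordinates are continuous in $(\xi,\sigma)$. Hence $d(w,V_{\xi,\sigma})$ is continuous on $X\times\Gamma$ for each $w$.

**Step 2. The family.** Fix a dense sequence $(y_k)$ in the unit ball of $\mathscr H$, and an enumeration $\sigma_1=\emptyset,\sigma_2,\dots$ of the finite sequences. For $n\ge n_0$, write
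$$s=\frac1n,\qquad\gamma=\frac1{\log n},\qquad\Sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\Sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Let $(\xi,\sigma)\in Y$ with $\xi=(a,x)$ and $\sigma\in\{\sigma_1,\dots,\sigma_n\}$. A *perturbation of level $n$ based at $(\xi,\sigma)$* is a contraction of the form
$$V'=\big[\,\sqrt{1-t}\,z_\xi\quad U_\sigma(I-B)^{1/2}\quad\sqrt\gamma\,h\,\big].\tag{8}$$
Here $h$ is the projection of one of $y_1,\dots,y_n$ onto $(L\oplus\mathbb Rz_\xi)^\perp$, and $(t,B)$ is taken from the following list.

- **(a)** If $a<\infty$: $t=0$, and $B=\pm s\Sigma_1+\big(\frac{2-a}4s^2+s^3\big)I$ or $B=\pm s\Sigma_2+s^3I$.
- **(b)** If $a<2$: $t=s^2$ and $B=-\frac14s^aI$.
- **(c)** If $a=\infty$: $t=0$ and $B=\pm s\Sigma_1-\frac s2I$.

We take $n_0$ so large that $s,\gamma,\|B\|\le\frac12$ and $\gamma\le\varepsilon^2$. It will be increased in Step 3.

As $n\to\infty$, the operators (8) approach $V_{\xi,\sigma}$ in norm, uniformly in all choices. Their first column is orthogonal to the other columns, and $\|U_\sigma\|<1$. So for a fixed base point, all of them are contractions once $n$ is large. Directly from (8),
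$$d^2(w,V')=d^2(w,V_{\xi,\sigma})+t\langle w,z_\xi\rangle^2+\langle BU_\sigma^*w,U_\sigma^*w\rangle-\gamma\langle w,h\rangle^2.\tag{9}$$

For each $n$, choose $4^n$ isometries $F_{n,j}:\mathbb R^4\to R\cap\{y_1,\dots,y_n\}^\perp$, so that all the ranges, over all $n$ and $j$, are mutually orthogonal. Then $F_{n,j}^*V'=0$ for every perturbation of level $n$. The family $C$ consists of

- the subspaces $S(V',F_{n,j})$, where $V'$ is a perturbation of level $n\ge n_0$ and $j\le4^n$;
- the three dimensional ranges of the operators $V_{\xi,\nu}$ with $(\xi,\nu)\in A'$, which we regard as based at $(\xi,\nu)$.

Members of the second kind lie in $K$. For those of the first kind, the isometry $J$ satisfies $\|(I-P_K)J\|\le\sqrt\gamma\le\varepsilon$. This proves property 1.

**Step 3. Data without a minimizer.** Let $\eta\in X\setminus A$ have first coordinate $b$, and take
$$\mathbf W=(z_\eta,\ \sqrt2u_1,\ \sqrt2u_2).$$
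These points are orthogonal to $R$. By (5), the subspace $S(V',F_{n,j})$ has the same error as $V'$.

Let $V'$ be based at $(\xi,\sigma)$, with $\xi=(a,x)$, and put $\delta=d(z_\eta,\mathbb Rz_\xi)$. Since $|\langle z_\eta,h\rangle|\le\delta$, equations (7) and (9) give
$$d^2(\sqrt2u_i,V')=1+B_{ii},\qquad d^2(z_\eta,V')\ge t+(1-t-\gamma)\delta^2\ge t+\delta^2/4.$$
For Type I we have $b<2$, so (6) yields
$$d^b(z_\eta,V')\ge\max\big\{t^{b/2},\ (a-b)^2/144\big\}.\tag{10}$$

If $b=\infty$, the errors are $\sqrt{1+s/2}$. Their infimum $1$ is not attained, and property 2 holds.

Let $b<\infty$. The errors of the perturbations (a) based at $(\eta,\emptyset)$ tend to $2$. We show that every member of $C$ has error larger than $2$, provided that $n_0$ is large in terms of $X$. This gives property 2.

- A member of the second kind has $\xi\in A$. Thus $\xi\ne\eta$, and the error is $2+\delta^b>2$.
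- For (a) with $\Sigma_2$, both $B_{11}$ and $B_{22}$ are positive.
- For (a) with $\Sigma_1$, Taylor's formula gives, uniformly in $\xi,\eta\in X$,
$$\sum_{i=1}^2(1+B_{ii})^{b/2}=2+\frac{b(b-a)}4s^2+bs^3+O(s^4).$$
For Type II we have $a=b$. For Type I we use (10) and the inequality $(a-b)^2/144-|a-b|s^2/2\ge-9s^4$. In both cases the error is at least $2+bs^3-O(s^4)>2$.
- For (b), the last two data points contribute $2(1-s^a/4)^{b/2}\ge2-s^a/2$. If $s^{b-a}>\frac12$, then by (10) the first point contributes at least $s^b>s^a/2$. Otherwise $b-a\ge\log2/\log n$, and it contributes at least $(a-b)^2/144>n^{-\alpha}\ge s^a$.

**Step 4. Limits of minimizing sequences.** Let $p$ be as in property 3. Suppose, for a contradiction, that $\mu=\inf_Ce_p(\mathbf W,\cdot)$ is not attained for some data $\mathbf W$ in $\mathscr H$. Take a minimizing sequence whose base points converge to some $(\xi,\sigma)\in Y$.

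No level occurs infinitely often in this sequence. Indeed, at a fixed level there are finitely many choices other than $\xi$, and $V'$ and $J$ depend continuously on $\xi$ in norm. Since $Y$ is closed and a limit of contractions is a contraction, a subsequence would converge to a member of $C$ with error $\mu$.

By Bessel's inequality, $\max_j\|F_{n,j}^*w\|\to0$ for every $w$. Together with (5) and the continuity in Step 1, this gives
$$e_p(\mathbf W,V_{\xi,\sigma})=\mu.$$
The sequence $\sigma$ is finite, since otherwise the range of $V_{\xi,\sigma}$ would be a minimizer in $C$.

Bessel's inequality also provides, for each $n$, an index $j$ such that $\|F_{n,j}^*w\|=O(2^{-n})$ for all $w\in\mathbf W$. By (5), the errors of $V'$ and $S(V',F_{n,j})$ then differ by an amount that is exponentially small in $n$. Therefore the perturbations of level $n$ satisfy
$$e_p(\mathbf W,V')\ge\mu-o(s^2).\tag{11}$$

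**Step 5. The contradiction.** Write $V=V_{\xi,\sigma}$, $z=z_\xi$ and $\xi=(a,x)$. Since $\|U_\sigma\|<1$, the distance $d(w,V)$ vanishes exactly on $\mathbb Rz$. Let $\mathbf W_1$ consist of the data points outside $\mathbb Rz$. A perturbation with $t=0$ based at $(\xi,\sigma)$ yields members of $C$ that contain $z$. As there is no minimizer, $\mathbf W_1$ is not empty, and so $\mu>0$.

By density, we can fix $k$ such that the projection $h$ of $y_k$ satisfies $\langle w,h\rangle\ne0$ for every $w\in\mathbf W$ outside $L\oplus\mathbb Rz$. By (7), each $w\in\mathbf W_1$ then has $U_\sigma^*w\ne0$ or $\langle w,h\rangle\neq0$. We use perturbations based at $(\xi,\sigma)$ with this $h$, and let $n\to\infty$. Below, $c$ denotes positive constants independent of $n$.

*First, $p\le a$ and $p<\infty$.* For Type II this holds by hypothesis. For Type I, suppose that $a<p\le\infty$ and use (b). Since $s^2=o(s^a)$ and $s^a=o(\gamma)$, equation (9) gives $d(w,V')\le d(w,V)-cs^a$ for all $w\in\mathbf W_1$. The other data points are at distance $O(s)$. Thus $e_p(\mathbf W,V')\le\mu-cs^a$, contrary to (11).

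*Second, $\mathbf W\subset L\oplus\mathbb Rz$.* Use (a) or (c). Points of $\mathbb Rz$ remain at distance zero. For $w\in\mathbf W_1$, the squared distance changes by $O(s)-\gamma\langle w,h\rangle^2$. If some data point were outside $L\oplus\mathbb Rz$, we would get $e_p(\mathbf W,V')\le\mu-c\gamma$, contrary to (11).

*Third, $p=a$.* For $w\in\mathbf W_1$, let $u=(\cos\theta,\sin\theta)$ be the direction of $P_Lw$. When $t=0$, equations (7) and (9) give
$$d^2(w,V')=d^2(w,V)\big(1+\langle Bu,u\rangle\big).$$
Note that $\langle\Sigma_1u,u\rangle=\cos2\theta$ and $\langle\Sigma_2u,u\rangle=\sin2\theta$.

If $a=\infty$, the mean error of the two perturbations (c) is $\mu(1-ps/4+O(s^2))$, contrary to (11). So $a<\infty$. For the four perturbations (a), the numbers $\langle Bu,u\rangle$ have sum $\frac{2-a}2s^2+O(s^3)$, and their squares have sum $2s^2+O(s^3)$, whatever the value of $\theta$. The mean error of these four perturbations is therefore
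$$\mu\Big(1+\frac{p(2-a)}{16}s^2+\frac{p(p-2)}{16}s^2+O(s^3)\Big)=\mu\Big(1+\frac{p(p-a)}{16}s^2+O(s^3)\Big).$$
By (11) we have $p\ge a$, and hence $p=a$.

For Type II this contradicts $p<a$. For Type I, the hypothesis on $p$ now forces $\xi\in A$. Choose $\nu$ with $(\xi,\nu)\in A'$. The range of $V_{\xi,\nu}$ belongs to $C$. Since $\mathbf W\subset L\oplus\mathbb Rz$, equation (7) shows that its error equals $e_p(\mathbf W,V)=\mu$. This contradiction proves property 3. □

**Remark 4.2.** By Theorem 3.6, the dimension four in Theorem 2.3 cannot be replaced by one. We have not determined whether two or three would suffice.
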